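# Optimistic Planning with Reusable Holdouts: Minimax Regret in Discounted Linear Mixture MDPs without Burn-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new construction of confidence intervals for optimistic exploration in discounted linear mixture MDPs. The usual intervals pay a factor $\sqrt d$ because the learner's policies depend on its past observations. We remove this factor by splitting the data into a cascade of holdout sets, each of which influences the policies less than the one before. The resulting algorithm has regret $\widetilde O\big(\sqrt{dHT\min\{d,\log(|\mathcal X||\mathcal A|)\}}\big)$ with high probability, where $d$ is the feature dimension, $H$ the effective horizon, and $\mathcal X,\mathcal A$ the state and action spaces. The bound has no lower-order term, and we prove a lower bound that matches it up to logarithmic factors for every $T$. The algorithm runs in time polynomial in the size of the MDP, and the guarantee extends to adversarially changing rewards.

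## 1 Introduction

An optimistic learner plans in the most favorable model that its data cannot rule out (Jaksch et al., 2010). Its regret therefore depends on how well it plans and on how wide its confidence sets are. Moulin and Neu (2023) separated these two questions for discounted MDPs with resets. Their Theorem 4.1 bounds the regret by a sum of exploration bonuses plus a planning error of order $\sqrt{H^4T\log|\mathcal A|}$. For linear mixture MDPs with norm parameter $B$, their Theorem 5.6 turns this into
$$\widetilde O\Big(\sqrt{(d^2H^3+B^2dH+H^4\log|\mathcal A|)\,T}\Big).\tag{1}$$

The dependence on $H$ is now well understood in neighboring models. Zhou and Gu (2022) obtain regret $\widetilde O(d\sqrt K+d^2)$ over $K$ episodes with total reward at most one. Ji et al. (2024) extend this to adversarial rewards, with a logarithmic dependence on $|\mathcal X||\mathcal A|$. Di et al. (2023) and Chae et al. (2025) prove the corresponding rates for shortest paths and average rewards. In our units, these rates all correspond to $d\sqrt{HT}$.

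The lower bounds matching these results use exponentially many actions. In linear bandits with few actions and oblivious contexts, sample splitting gives regret of order $\sqrt{dT}$ (Auer, 2002; Chu et al., 2011). This is hard to imitate in an MDP, where the states that are visited depend on earlier estimates and hence on earlier noise. For general adaptive designs, the extra $\sqrt d$ in the confidence width is unavoidable (Lattimore, 2023). One can restore independence by collecting fresh data after each stage of exploration. However, there may be $H$ such stages, so this incurs a burn-in cost and gives the optimal rate only for large $T$.

We show how to reuse the data instead. Each policy is run for polylogarithmically many epochs, and most of these are stored in holdout sets arranged in levels. The learner reads the first level freely. It hears from the others only when a perceptron that tracks the disagreement between two levels makes an update. A perceptron can make many updates only if many bits about its levels have already reached the learner. The number of updates therefore halves from each level to the next. The last level never influences the learner, and so it certifies every estimate.

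Our main result is a regret bound of
$$\widetilde O\big(\sqrt{\kappa\,dHT}\big)\quad\text{for every }T,\qquad\text{where }\kappa=\min\{d,\log_2(|\mathcal X||\mathcal A|)\}.\tag{2}$$
Up to logarithms, this improves (1) by a factor of at least $H\sqrt{d/\kappa}$, and improves $d\sqrt{HT}$ by a factor $\sqrt{d/\kappa}$. We show that the minimum of (2) and $T$ is the minimax regret. Changing rewards cost one additional term, which is dominated by (2) whenever $|\mathcal X||\mathcal A|\le 2^{d^2}$.

Section 2 describes the setting and Section 3 the algorithm. Section 4 proves the regret bound, and Section 5 derives the minimax regret and sample complexity. Section 6 discusses related techniques and limitations.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_M^2=v^\top Mv$, and use $\preceq$ for the positive semidefinite order. The notation $\widetilde O$ hides factors polylogarithmic in $d,B,H,T$ and the inverse confidence or accuracy. It hides no dependence on $|\mathcal X|$ or $|\mathcal A|$.

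## 2 Preliminaries

The MDP has finite state and action spaces with $|\mathcal A|\ge2$, an unknown kernel $P$, an initial distribution $\nu_0$ and a discount factor $\gamma\in(0,1)$. We set $H=1/(1-\gamma)$ and write $z=(x,a)$. The normalized occupancy measure of a stationary policy $\pi$ is $\mu^\pi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi[z_t=z]$. We write $\mu^\pi_{P'}$ for the same object under another kernel $P'$. Our structural assumption is that of Moulin and Neu (2023).

**Assumption 2.1 (Linear mixture MDP).** We have $P(x'|z)=\langle\theta,\psi(z,x')\rangle$ for known features $\psi(z,x')\in\mathbb R^d$ and an unknown $\theta$ with $\|\theta\|_2\le B$. Moreover, $\|\sum_{x'}\psi(z,x')V(x')\|_2\le BH$ for all $z$ and all $V\in[0,H]^{\mathcal X}$.

Taking $V$ constant shows that $B\ge1$. Applying the assumption to the sets where a coordinate of $\psi(z,\cdot)$ is positive or negative gives
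$$\sum_{x'}\|\psi(z,x')\|_2\le\sum_{x'}\|\psi(z,x')\|_1\le2dB.\tag{3}$$
Transitions with $\psi(z,x')=0$ are impossible, and we omit them from all sums and models.

At step $t$ the learner follows a stationary policy $\pi_t$ and observes a transition. It may then reset the state to a draw from $\nu_0$. Its regret against a policy $\pi^*$ with occupancy measure $\mu^*$ is
$$\mathrm{Reg}_T(\pi^*)=\sum_{t=1}^T\langle\mu^*-\mu^{\pi_t},r_t\rangle,\qquad\mathfrak R_T=\mathbb E\Big[\max_{\pi^*}\mathrm{Reg}_T(\pi^*)\Big].$$
Rewards take values in $[0,1]$, and we consider two settings.

- **Fixed reward.** Here $r_t=r$ is known. This is the setting of (1).
- **Changing rewards.** The function $r_t$ is revealed after step $t$, and $\nu_0$ is known. The adversary may use the past policies, the past reset times and its own randomness, but does not see the trajectories. This covers every sequence fixed in advance, whether indexed by steps or by resets.

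Like Moulin and Neu, we reset with probability $1-\gamma$ after each transition, and call the steps between two resets an *epoch*. An epoch has mean length $H$. If it is run with $\pi$, its last state-action pair has law $\mu^\pi$.

## 3 Algorithm

Given $T$ and $\delta\in(0,1]$, the algorithm uses the parameters
$$L=\lceil\log_2(16d^2B^2T/\delta)\rceil,\qquad N=\min\{|\mathcal X|^2|\mathcal A|,\,2^{(L+2)d}\},\qquad\iota=\log N+4L,$$
$$\sigma=9L^2\sqrt\iota,\qquad\beta=11L\sigma,\qquad\rho=\frac\sigma\beta=\frac1{11L},\qquad\lambda=\frac{\sigma}{12L^2}.$$
In particular, $\beta=\widetilde O(\sqrt\kappa)$. Algorithm 1 gives the main loop. It calls a subroutine $\mathsf{Ask}_1(\varphi)$, defined below, which estimates $\langle\varphi,\theta\rangle$.

**Algorithm 1 (CASCADE-UCB).** Set $\Lambda_1=I/B^2$. In each round $k=1,2,\dots$, until $T$ steps have been taken:

1. *Queries.* Factor $\Lambda_k=CC^\top$. For each $\psi=\psi(z,x')$, round the coordinates of the unit vector $C^{-1}\psi/\|\psi\|_{\Lambda_k^{-1}}$ toward zero to multiples of $2^{-L}$. Multiply the result by $C$ to get a query $\varphi(z,x')$. Call $\mathsf{Ask}_1$ once on each distinct query. There are at most $N$ of them.

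2. *Intervals.* Set
$$\widehat P_k(x'|z)=\|\psi\|_{\Lambda_k^{-1}}\max\{0,\mathsf{Ask}_1(\varphi(z,x'))\},\qquad\mathrm{CB}_k(z,x')=\beta\|\psi\|_{\Lambda_k^{-1}},\qquad q_k=\widehat P_k+\mathrm{CB}_k,$$
$$F_k(z)=\sum_{x'}\frac{\psi(z,x')\psi(z,x')^\top}{q_k(z,x')},\qquad w_k(z)=\sum_{x'}\frac{\mathrm{CB}_k(z,x')^2}{q_k(z,x')}=\beta^2\operatorname{tr}\big(\Lambda_k^{-1}F_k(z)\big).$$

3. *Planning.* Choose an occupancy measure $\mu_k$ as described below, and let $\pi_k(a|x)\propto\mu_k(x,a)$.

4. *Data.* Run $\pi_k$ for $1+L(L+1)$ epochs. The first epoch is *public*. The others are *private*, and one goes to each dataset $(i,s)$ with $i\in[L]$ and $s\in\{0,\dots,L\}$. We call $i$ the *level*.

5. *Statistics.* For each step $t$ of an epoch $e$, with transition $(z_t,x_t')$, let $g_t=\psi(z_t,x'_t)/q_k(z_t,x'_t)$. Let $\alpha_t$ be the largest number in $[0,1]$ such that $\sum_{t'\in e,\,t'\le t}\alpha_{t'}w_k(z_{t'})\le1$. Store
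$$b_e=\sum_{t\in e}\alpha_tg_t,\qquad G_e=\sum_{t\in e}\alpha_tF_k(z_t),\qquad W_e=3G_e+2\sum_{t\in e}\alpha_tg_tg_t^\top.$$
Set $\Lambda_{k+1}=\Lambda_k+G_e$, where $e$ is the public epoch.

We call the intervals of round $k$ *valid* if $|P-\widehat P_k|\le\mathrm{CB}_k$ entrywise. Validity implies $P\le q_k$.

**Planning.** Let $\mathcal M_k$ be the set of marginals $\mu(z)=\sum_{x'}m(z,x')$ of nonnegative $m$ satisfying
$$\sum_a\mu(x,a)=(1-\gamma)\nu_0(x)+\gamma\sum_zm(z,x),\qquad|m(z,x')-\mu(z)\widehat P_k(x'|z)|\le\mu(z)\mathrm{CB}_k(z,x').$$
When the intervals are valid, this polytope consists of the measures $\mu^\pi_{P'}$ for kernels $P'$ that lie in the intervals.

For a fixed reward, $\mu_k$ maximizes $\langle\mu,r\rangle$ over $\mathcal M_k$. Here $\nu_0$ need not be known: solving the linear program with a uniform initial distribution gives a policy and a kernel that are optimal from every state.

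For changing rewards, $\mu_k$ minimizes $\mathrm{KL}(\mu\|\widetilde\mu_k)$ over $\mathcal M_k$. We set $\widetilde\mu_{k+1}\propto\mu_ke^{\eta R_k}$, where $R_k$ is the sum of the reward functions in round $k$. The measure $\widetilde\mu_1$ is the average of two distributions: the uniform one, and the occupancy measure of the uniform policy under the kernel $\bar P(x'|z)\propto\|\psi(z,x')\|_2$. We use
$$D=\log2+\min\{\log(|\mathcal X||\mathcal A|),\,H\log(2dB^2|\mathcal A|)\},\qquad\eta=\sqrt{2D/(HL^3T)}.$$
If either program has no solution of finite value, $\mu_k$ is uniform.

**Trackers.** A *tracker* is a perceptron with a tolerance $\tau$ and a positive semidefinite inner product $[\cdot,\cdot]$. Its state $v$ starts at zero and persists across rounds. When called with a feature $\chi$ and a target $y$, it repeats the *update*
$$v\leftarrow v+\lambda\operatorname{sign}(y-[\chi,v])\,\chi$$
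until $|y-[\chi,v]|\le\tau$, and then returns $[\chi,v]$. To guarantee termination, a tracker stops updating once it has made $T$ updates in total.

An *array* assigns a vector $v_e\in\mathbb R^d$ to each private epoch. We use two kinds of trackers.

- For $i<L$, the tracker $\mathsf T_i$ has tolerance $3\sigma$. It works on arrays, with $[v,v']=\sum_ev_e^\top W_ev'_e$.
- For $j\le i<L$, the tracker $\mathsf T_{j,i}$ has tolerance $11\sigma$. Its vectors have one component $v_J\in\mathbb R^d$ for each dyadic interval of rounds $J\subseteq[T]$, and $[v,v']=12L\sum_Jv_J^\top\Lambda_{\max J+1}v'_J$.

Both $\mathsf T_i$ and $\mathsf T_{j,i}$ have *rank* $i$. There are at most $L^2$ trackers. Each round lies in at most $L$ dyadic intervals. We let $\mathcal D_k$ be the partition of $[k-1]$ into at most $L$ dyadic intervals given by the binary expansion of $k-1$.

**Algorithm 2 (The estimator in round $k$).** Let $\Sigma_{i,s}=I/B^2+\sum_eG_e$ and $b_{i,s}=\sum_eb_e$, where the sums run over the epochs stored so far in dataset $(i,s)$.

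*Procedure* $\mathsf{Est}_i(\varphi)$, for $i\in[L]$:

1. Set $\varphi_0=\varphi$. For $s=0,\dots,L$, set $u_s=\Lambda_k^{-1}\varphi_s$ and $\varphi_{s+1}=\varphi_s-\Sigma_{i,s}u_s$.
2. Set $\mathrm{head}=\langle u_0,b_{i,0}\rangle$ and $\mathrm{tail}=\sum_{s=1}^L\langle u_s,b_{i,s}\rangle$.
3. Let the array $\chi^{\rm head}$ equal $u_0$ on the stored epochs of $(i,0)$. Let $\chi^{\rm tail}$ equal $u_s$ on the stored epochs of $(i,s)$, for each $s\ge1$. Both are zero elsewhere.
4. If $i=L$, return $\mathrm{head}+\mathrm{tail}$. Otherwise set $\mathrm{ref}=\rho\,\mathsf{Ask}_{i+1}(\varphi_1/\rho)$ and return
$$\mathrm{head}+\mathrm{tail}-\mathsf T_i(\chi^{\rm tail},\,\mathrm{tail}-\mathrm{ref}).$$

*Procedure* $\mathsf{Ask}_j(\varphi)$, for $j\in[L]$:

1. Compute $Y_i=\mathsf{Est}_i(\varphi)$ for $i=j,\dots,L$.
2. Let $\chi_J=\Lambda_k^{-1}\varphi$ for $J\in\mathcal D_k$, and $\chi_J=0$ otherwise.
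3. Return $Y_j-\sum_{i=j}^{L-1}\mathsf T_{j,i}(\chi,\,Y_i-Y_{i+1})$.

The value of $\mathsf{Ask}_j$ is close to $Y_L$ by telescoping, yet it depends on the levels above $j$ only through tracker updates. The recursion over $s$ handles a separate difficulty. Within an epoch, later states depend on earlier noise, so we never invert a dataset's own design matrix. Instead, the weight $u_s$ is computed without dataset $(i,s)$, and the residual is passed to the next dataset.

A call to $\mathsf{Ask}_1$ generates $2^{L-1}$ calls to $\mathsf{Ask}$, one for each increasing sequence of levels starting at $1$. It therefore makes at most $L2^L$ tracker calls, in a fixed pattern. Apart from planning, the number of arithmetic operations is polynomial in $|\mathcal X|,|\mathcal A|,d,B,T$ and $1/\delta$. Planning takes one linear program per round for a fixed reward, and one relative-entropy projection onto $\mathcal M_k$ for changing rewards.

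## 4 Main Result & Analysis

**Theorem 4.1.** Suppose Assumption 2.1 holds, and let $T\ge1$ and $\delta\in(0,1]$. With probability at least $1-\delta$, CASCADE-UCB satisfies, for all policies $\pi^*$,
$$\mathrm{Reg}_T(\pi^*)\le156\,\beta L^2\sqrt{dHT}+\sqrt{2L^3DHT}.$$
For a fixed reward the second term is absent. Taking $\delta=1/T$ gives $\mathfrak R_T=\widetilde O(\sqrt{\kappa dHT})$ for a fixed reward, and
$$\mathfrak R_T=\widetilde O\Big(\sqrt{\big(\kappa d+\min\{\log(|\mathcal X||\mathcal A|),H\log|\mathcal A|\}\big)HT}\Big)$$
for changing rewards.

We first bound the regret assuming valid intervals. We then prove validity, which is the main step, and finally sum the interval widths. Throughout, $K\le T$ is the number of rounds begun by time $T$, and $n_k$ is the number of steps of round $k$ up to time $T$. When taking conditional expectations over whole rounds, we let the interaction continue past time $T$.

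### 4.1 Optimistic Planning

We measure the uncertainty in round $k$ by
$$U_k=\mathbb E\Big[\min\Big\{1,\sum_{t\in e}w_k(z_t)\Big\}\ \Big|\ \text{rounds }1,\dots,k-1\Big],$$
where $e$ is an epoch run with $\pi_k$. The next lemma, proved in Appendix A.1, shows that $U_k$ controls the model error with no factor of $H$.

**Lemma 4.2.** If the intervals of round $k$ are valid, then $\langle\mu_k-\mu^{\pi_k},r\rangle\le26\sqrt{U_k}$ for every $r$ with values in $[0,1]$.

**Lemma 4.3.** If the intervals of rounds $1,\dots,K$ are valid, then for all $\pi^*$,
$$\mathrm{Reg}_T(\pi^*)\le26\sum_{k=1}^Kn_k\sqrt{U_k}+\frac D\eta+\frac\eta8\sum_{k=1}^Kn_k^2.$$
For a fixed reward the last two terms are absent.

*Proof.* By Lemma 4.2, it suffices to bound $\sum_k\langle\mu^*-\mu_k,R_k\rangle$. Validity gives $\mu^*\in\mathcal M_k$, so for a fixed reward every term is nonpositive.

For changing rewards, the Pythagorean inequality gives $\mathrm{KL}(\mu^*\|\mu_k)\le\mathrm{KL}(\mu^*\|\widetilde\mu_k)$. Since $R_k$ takes values in $[0,n_k]$, Hoeffding's lemma gives
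$$\mathrm{KL}(\mu^*\|\widetilde\mu_{k+1})\le\mathrm{KL}(\mu^*\|\mu_k)-\eta\langle\mu^*-\mu_k,R_k\rangle+\eta^2n_k^2/8.$$
After summing over $k$, it remains to show that $\mathrm{KL}(\mu^*\|\widetilde\mu_1)\le D$.

The divergence of $\mu^*$ from the uniform distribution is at most $\log(|\mathcal X||\mathcal A|)$. By (3), $P\le2dB^2\bar P$. The chain rule over an epoch, followed by data processing to its last pair, then bounds the divergence from the other component of $\widetilde\mu_1$ by $H\log(2dB^2|\mathcal A|)$. Averaging the two components costs at most $\log2$. ∎

### 4.2 Validity of the Intervals

The first lemma compares the private design matrices with the public one. Its proof is in Appendix A.2.

**Lemma 4.4.** For all $k\le K$ we have $\operatorname{tr}\Lambda_k\le(3dBT)^2$, and hence $\|\theta\|_{\Lambda_k}\le3dB^2T$. With probability at least $1-\delta/4$, the following hold at the start of every round $k\le K$, for every dataset $(i,s)$.

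(a) $(1-\rho)\Lambda_k\preceq\Sigma_{i,s}\preceq(1+\rho)\Lambda_k$.

(b) If the intervals of all earlier rounds are valid, then $\sum_eW_e\preceq6\Lambda_k$, where the sum runs over the stored epochs of the dataset.

The noise at step $t$ of round $k$ is $\xi_t=\alpha_t(g_t-F_k(z_t)\theta)$. Let $\mathbb E_t$ denote expectation over $x'_t\sim P(\cdot|z_t)$. Assumption 2.1 gives $\mathbb E_tg_t=F_k(z_t)\theta$, so $\mathbb E_t\xi_t=0$. For an array $v$, define
$$\Xi(v)=\sum_e\sum_{t\in e}\langle v_e,\xi_t\rangle,\qquad Q(v)=\sum_e\sum_{t\in e}\big(\langle v_e,\xi_t\rangle^2+\mathbb E_t\langle v_e,\xi_t\rangle^2\big).$$
If $P\le q_k$, then $(\mathbb E_t\langle u,g_t\rangle)^2\le\mathbb E_t\langle u,g_t\rangle^2\le u^\top F_k(z_t)u$ for all $u$. Since $\alpha_t^2\le\alpha_t$, it follows that
$$Q(v)\le\sum_ev_e^\top W_ev_e\quad\text{for arrays supported on rounds with valid intervals.}\tag{4}$$

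We associate an array $\bar v$ with each vector $v$ of a tracker. For $\mathsf T_i$, we take $\bar v=v$. For $\mathsf T_{j,i}$, the array $\bar v$ equals $\sum_{J\ni k}v_J$ on the round-$k$ epoch of dataset $(i,0)$, the negative of this on the round-$k$ epoch of $(i+1,0)$, and zero elsewhere.

**Scripted runs.** We realize the interaction using independent sources of randomness: the reset times, the adversary's seed, and one seed per epoch that generates its states and actions. On this probability space we define some modified runs of the algorithm.

A tracker call is identified by its round, the index of its query to $\mathsf{Ask}_1$, and its position in the recursion. A *script* $\mathcal S$ is a finite list of pairs consisting of a call and a sign. For $2\le h\le L$, the *$(h,\mathcal S)$-run* is Algorithm 1 with one change: trackers of rank at least $h-1$ ignore their targets and make exactly the updates listed in $\mathcal S$. Entries that do not refer to a call of such a tracker are skipped. Each run stops at time $T$.

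**Lemma 4.5.** With probability at least $1-\delta/4$, both of the following hold, with $\Xi$ and $Q$ evaluated in the run concerned.

(a) For every $2\le h<L$, every script $\mathcal S$ and every tracker of rank $h$, its final state $v$ in the $(h,\mathcal S)$-run satisfies $\Xi(\bar v)-\frac12Q(\bar v)\le(|\mathcal S|+1)\iota$.

(b) For every call of $\mathsf{Est}_L$ in the $(L,\emptyset)$-run, the four arrays $v\in\{\pm\lambda\chi^{\rm head},\pm\lambda\chi^{\rm tail}\}$ satisfy $\Xi(v)-\frac12Q(v)\le\iota$.

*Proof.* Fix $h$ and $\mathcal S$. Let $\mathcal G$ be generated by all the randomness except the seeds of epochs at levels $h,\dots,L$. We claim that in the $(h,\mathcal S)$-run the following are $\mathcal G$-measurable:

- the matrices $\Lambda_k$, the intervals, the policies, the rewards, and the data at levels below $h$;
- the arguments of $\mathsf{Ask}_j$ and $\mathsf{Est}_j$ for $j\le h$;
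- the values returned by $\mathsf{Ask}_j$ and $\mathsf{Est}_j$ for $j\le h-1$.

We argue by induction along the run. An argument of $\mathsf{Ask}_j$ or $\mathsf{Est}_j$ is computed from $\Lambda_k$ and the data at levels below $j$, which gives the second item.

For $j\le h-1$, the value of $\mathsf{Est}_j$ is determined by its arguments so far, the matrices $\Lambda_k$, the data at level $j$, and the updates of $\mathsf T_j$. The value of $\mathsf{Ask}_j$ also uses the trackers $\mathsf T_{j,i}$. Their features and inner products involve only the arguments of $\mathsf{Ask}_j$ and the matrices $\Lambda_k$. The updates of rank at least $h-1$ are prescribed by $\mathcal S$. A tracker of rank $i\le h-2$ has targets computed from level $i$ and from values of $\mathsf{Est}_i$, $\mathsf{Est}_{i+1}$ and $\mathsf{Ask}_{i+1}$, which the induction covers. This gives the third item.

The main loop uses private data only through $\mathsf{Ask}_1$, and the adversary sees only policies and reset times. This gives the first item and proves the claim.

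Now condition on $\mathcal G$. The epochs at levels $h,\dots,L$ become independent trajectories of fixed policies. Reveal their datasets in lexicographic order of $(i,s)$, each one transition at a time. The $\xi_t$ are martingale differences in this order.

Every array in the statement is predictable in this order. For $\mathsf T_{j,h}$, the array $\bar v$ is $\mathcal G$-measurable and supported on levels $h$ and $h+1$. For $\mathsf T_h$, and for the arrays in (b), the entries on dataset $(h,s)$ are prescribed combinations of vectors $u_s$. These depend only on $\mathcal G$ and on the datasets $(h,s')$ with $s'<s$. By Lemma B.1, each such array satisfies
$$\mathbb P\big[\Xi-\tfrac12Q>x\big]\le e^{-x}.$$

A script entry has at most $n_0=2TNL2^L\le\delta e^\iota/8$ possible values. So (a) fails with probability at most
$$L^2\sum_{M\ge0}n_0^Me^{-(M+1)\iota}\le2L^2e^{-\iota}\le\delta/8.$$
There are at most $TN2^{L-1}$ calls of $\mathsf{Est}_L$, so (b) fails with probability at most $n_0e^{-\iota}\le\delta/8$. ∎

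**Lemma 4.6.** On the events of Lemmas 4.4 and 4.5, the intervals of every round $k\le K$ are valid.

*Proof.* We first record some estimates that hold in every round. By Lemma 4.4(a), $\|\varphi_{s+1}\|_{\Lambda_k^{-1}}\le\rho\|\varphi_s\|_{\Lambda_k^{-1}}$. Hence every argument in the recursion has $\|\varphi\|_{\Lambda_k^{-1}}\le1$, and $\|u_s\|_{\Lambda_k}\le\rho^s$.

We have $b_{i,s}=\Sigma_{i,s}\theta-\theta/B^2+\sum_t\xi_t$, with the sum over the steps stored in $(i,s)$. We also have $\Sigma_{i,s}u_s=\varphi_s-\varphi_{s+1}$ and $|\langle u_s,\theta\rangle|/B^2\le\|u_s\|_{\Lambda_k}$. Therefore
$$|\mathrm{head}-\langle\varphi-\varphi_1,\theta\rangle-\Xi(\chi^{\rm head})|\le1,\tag{5}$$
$$|\mathrm{tail}-\langle\varphi_1,\theta\rangle-\Xi(\chi^{\rm tail})|\le\sum_{s\ge1}\rho^s+\rho^{L+1}\|\theta\|_{\Lambda_k}\le1.\tag{6}$$

Say that a tracker call is *sound* if its target satisfies $|y-\Xi(\bar\chi)|\le\tau-\sigma$. We prove by induction on $k$ that all calls in round $k$ are sound and that its intervals are valid. Assume this for all earlier rounds.

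*Step 1: updates in sound calls raise a potential.* Consider a tracker vector $v$ that involves only data from rounds before $k$. We claim that $Q(\bar v)\le[v,v]$. For $\mathsf T_i$, this is (4). For $\mathsf T_{j,i}$, Cauchy–Schwarz and Lemma 4.4(b) bound the contribution of each of its two datasets to the right side of (4) by
$$L\sum_Jv_J^\top\Big(\sum_{e\text{ in the rounds of }J}W_e\Big)v_J\le6L\sum_J\|v_J\|^2_{\Lambda_{\max J+1}},$$
which proves the claim.

Every feature up to round $k$ has $[\chi,\chi]\le12L^2$. For $\mathsf T_{j,i}$ this follows from $|\mathcal D_k|\le L$, and for $\mathsf T_i$ from $[\chi,\chi]\le6\sum_{s\ge1}\rho^{2s}$.

Let $\Phi(v)=\Xi(\bar v)-\frac12[v,v]$. The potential of a tracker's state is initially zero and changes only at updates. An update with sign $\varsigma$ in a sound call increases it by
$$\lambda\varsigma\big(\Xi(\bar\chi)-[\chi,v]\big)-\tfrac12\lambda^2[\chi,\chi]\ge\lambda\sigma-6L^2\lambda^2=\frac{\sigma^2}{24L^2}\ge3L^2\iota.$$
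So after $m$ updates, all in sound calls,
$$3L^2\iota\,m\le\Phi(v)\le\Xi(\bar v)-\tfrac12Q(\bar v)\le T/2.\tag{7}$$
The last inequality applies $x-x^2/2\le1/2$ to each of at most $T$ transitions. In particular, a tracker whose calls have all been sound has not reached its limit of $T$ updates. It therefore returns a value within $\tau$ of its target.

*Step 2: the last level has had no influence.* Let $M_h$ be the number of updates made before round $k$ by trackers of rank at least $h$. By (7), $M_1\le T$.

For $2\le h\le L$, let $\mathcal S$ list the $M_{h-1}$ updates of rank at least $h-1$. The actual run coincides with the $(h,\mathcal S)$-run through the end of round $k-1$. For $h<L$, (7) and Lemma 4.5(a) then show that each tracker of rank $h$ has made at most $(M_{h-1}+1)/(3L^2)$ updates. The sequence $M_h$ is nonincreasing, so this bound also holds for trackers of higher rank. Summing over at most $L^2$ trackers gives
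$$M_h\le(M_{h-1}+1)/3\qquad(2\le h<L).$$
For nonnegative integers this implies $M_h\le M_{h-1}/2$. Hence $M_{L-1}\le2^{2-L}T<1$, so $M_{L-1}=0$.

Thus the actual run coincides with the $(L,\emptyset)$-run through round $k-1$. The arguments of all calls in round $k$ depend only on data from earlier rounds, so they too agree in the two runs. Lemma 4.5(b) therefore applies to the calls of $\mathsf{Est}_L$ in round $k$. Their head and tail arrays have $Q(\chi)\le6$ by (4) and Lemma 4.4(b), so
$$|\Xi(\chi^{\rm head})|,\ |\Xi(\chi^{\rm tail})|\le\iota/\lambda+3\lambda\le\sigma\qquad\text{at level }L.\tag{8}$$

*Step 3: accuracy passes down the levels.* We show by downward induction on $i$ that all calls in round $k$ satisfy
$$|\mathsf{Est}_i(\varphi)-\langle\varphi,\theta\rangle-\Xi(\chi^{\rm head})|\le5\sigma,\qquad|\mathsf{Ask}_i(\varphi)-\langle\varphi,\theta\rangle|\le\beta-5\sigma.\tag{9}$$
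For $i=L$, both bounds follow from (5), (6) and (8).

Let $i<L$. The bound for $\mathsf{Ask}_{i+1}$ gives $|\mathrm{ref}-\langle\varphi_1,\theta\rangle|\le\rho\beta=\sigma$. By (6), the target of $\mathsf T_i$ is within $\sigma+1\le2\sigma$ of $\Xi(\chi^{\rm tail})$, so the call is sound. Hence $\mathsf{Est}_i(\varphi)$ is within $3\sigma$ of $\mathrm{head}+\mathrm{ref}$. With (5), this gives the first bound in (9).

Next consider a call of $\mathsf T_{i,i'}$ inside $\mathsf{Ask}_i$. For its feature, $\Xi(\bar\chi)$ is the difference between the values of $\Xi(\chi^{\rm head})$ at levels $i'$ and $i'+1$. By the first bound in (9), the target $Y_{i'}-Y_{i'+1}$ is within $10\sigma$ of this difference. So this call is also sound. Telescoping gives $|\mathsf{Ask}_i(\varphi)-Y_L|\le11\sigma(L-1)$. Since $|Y_L-\langle\varphi,\theta\rangle|\le6\sigma$, the second bound in (9) follows.

Finally, rounding a query changes its inner product with $\theta$ by at most $\sqrt d\,2^{-L}\|\theta\|_{\Lambda_k}\le1$. Hence $\mathsf{Ask}_1(\varphi(z,x'))$ is within $\beta$ of $P(x'|z)/\|\psi(z,x')\|_{\Lambda_k^{-1}}$. Taking the positive part cannot increase this error, so the intervals of round $k$ are valid. ∎

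### 4.3 The Epoch Schedule

**Lemma 4.7.** With probability at least $1-\delta/4$, we have $\max_{k\le K}n_k\le4HL^3$ and $\sum_{k\le K}U_k\le9\beta^2dL$.

*Proof.* At most $T$ epochs begin by time $T$, and each is longer than $\lceil HL\rceil$ with probability at most $e^{-L}$. A round has at most $2L^2$ epochs. So the first claim fails with probability at most $Te^{-L}\le\delta/8$.

For the public epoch $e$ of round $k$, the definition of $\alpha_t$ gives
$$X_k:=\beta^2\operatorname{tr}(\Lambda_k^{-1}G_e)=\min\Big\{1,\sum_{t\in e}w_k(z_t)\Big\}.$$
Thus $X_k\in[0,1]$ has conditional mean $U_k$. Moreover,
$$\log\det\Lambda_{k+1}-\log\det\Lambda_k\ge\log(1+X_k/\beta^2)\ge X_k/(2\beta^2).$$
The trace bound of Lemma 4.4 gives $\log\det(B^2\Lambda_K)\le2dL$, so $\sum_{k<K}X_k\le4\beta^2dL$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{k\le n}(U_k/2-X_k)\big)$ is a supermartingale. By Ville's inequality, it stays below $e^L$ with probability at least $1-\delta/8$. On that event, $\sum_{k\le K}U_k\le1+2L+8\beta^2dL\le9\beta^2dL$. ∎

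### 4.4 Putting Everything Together

The events of Lemmas 4.4, 4.5 and 4.7 hold together with probability at least $1-\delta$. On this event all intervals are valid by Lemma 4.6, so Lemma 4.3 applies. We have $\sum_kn_k^2\le4HL^3T$. By Cauchy–Schwarz,
$$26\sum_kn_k\sqrt{U_k}\le26\sqrt{4HL^3T\cdot9\beta^2dL}=156\,\beta L^2\sqrt{dHT}.$$
With our choice of $\eta$, the remaining two terms of Lemma 4.3 sum to at most $\sqrt{2L^3DHT}$. For $\delta=1/T$, the failure event adds at most $1$ to the expected regret. This proves Theorem 4.1. ∎

## 5 Applications

### 5.1 Minimax Regret

The following lower bound is proved in Appendix A.3.

**Theorem 5.1.** Let $d\ge2$, $\gamma\ge1/2$, $S\ge d^2$ and $T\ge1$, and write $\kappa_S=\min\{d,\log_2S\}$. For every learner, with any rule for resetting, there is an MDP satisfying Assumption 2.1 with $B=\sqrt d$, $|\mathcal X||\mathcal A|\le S$ and a fixed reward, on which
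$$\mathfrak R_T\ge\tfrac1{800}\min\big\{T,\sqrt{\kappa_SdHT}\big\}.$$
The same bound divided by $T$ holds for the expected suboptimality of any stationary policy computed from $T$ samples.

Since regret never exceeds $T$, Theorems 4.1 and 5.1 give the following.

**Corollary 5.2.** For the class of MDPs in Theorem 5.1 and every $T\ge1$, the minimax regret with a fixed reward is $\widetilde\Theta\big(\min\{T,\sqrt{\kappa_SdHT}\}\big)$. If $S\le2^{d^2}$, the same holds with changing rewards.

### 5.2 Sample Complexity

For a fixed reward, let $\pi_{\rm out}=\pi_t$ with $t$ uniform in $[T]$. Its expected suboptimality is $\mathfrak R_T/T$.

**Corollary 5.3.** For every $\varepsilon\in(0,1)$, CASCADE-UCB achieves $\mathbb E\langle\mu^*-\mu^{\pi_{\rm out}},r\rangle\le\varepsilon$ against an optimal policy after $\widetilde O(\kappa dH/\varepsilon^2)$ steps.

By Theorem 5.1, this is optimal up to logarithms for every $\varepsilon<1/800$. When $|\mathcal X||\mathcal A|$ is polynomial in $d$ and $H$, constant accuracy takes only $\widetilde O(d)$ epochs, however long the horizon is.

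## 6 Discussion

### 6.1 Results and Comparisons

The setting and the geometric epochs are those of Moulin and Neu (2023). Compared with their bound (1), Theorem 4.1 replaces $d^2H^3$ by $\kappa dH$, makes the dependence on $B$ logarithmic, and holds with high probability. The term $H^4\log|\mathcal A|$ disappears for a fixed reward, and becomes at most $H^2\log|\mathcal A|$ for changing rewards. As in their method, no estimate of $\theta$ is required to define a valid kernel.

The closest rates in other models are those of Zhou and Gu (2022) and Ji et al. (2024), which are linear in $d$. So is the recent policy-optimization bound of Li and Tsuchiya (2026) for adversarial linear mixture MDPs.

Several of our ingredients are known.

- The planners come from Jaksch et al. (2010), Zimin and Neu (2013), and Rosenberg and Mansour (2019).
- Weighting samples by variance and uncertainty follows Zhou and Gu (2022). Comparing whole trajectories in Hellinger distance to avoid factors of $H$ follows Foster et al. (2024) and Wang et al. (2025).
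- The union bound over scripts is the description-length argument of adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015). Answering queries with a mistake-driven learner is the idea behind private multiplicative weights (Hardt and Rothblum, 2010).
- Passing a residual through independent datasets resembles the golfing scheme of Gross (2011).
- Lemma A.1 is an adaptive form of the comparisons used in online row sampling (Cohen et al., 2016). We prove it for completeness and do not claim it as new.

To our knowledge, the cascade is new. With a single holdout, the description-length argument gives a squared width proportional to the number of updates, which can be of order $d$. The cascade replaces this cost by the recursion $M_h\le(M_{h-1}+1)/3$. This does not contradict the lower bound of Lattimore (2023), whose design may depend on all past observations.

### 6.2 Limitations and Future Directions

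Our algorithm enumerates the state space. Its regret never exceeds a bound independent of $|\mathcal X|$, but its running time grows with $|\mathcal X|$, and we do not know how to implement it using only the integration oracle of Moulin and Neu. The logarithmic factors are large, and we have not tried to optimize them.

Resets are essential to the proof, since they keep the private epochs independent. For a similar reason, the adversary must not see the trajectories: it could otherwise pass private noise to the learner through the rewards. The minimax regret against such an adversary remains open.

## A Omitted Proofs

### A.1 Proof of Lemma 4.2

Write $\mu_k=\mu^{\pi_k}_{P'}$ with $P'$ in the intervals. Both $P$ and $P'$ lie entrywise between $l=\max\{0,q_k-2\mathrm{CB}_k\}$ and $q_k$. Since $(\sqrt{q_k}-\sqrt l)^2\le(q_k-l)^2/q_k$,
$$f(z):=\sum_{x'}\Big(\sqrt{P(x'|z)}-\sqrt{P'(x'|z)}\Big)^2\le4w_k(z).$$
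Run one epoch with $\pi_k$ under $P$, and let $u=\mathbb E\min\{1,\sum_tf(z_t)\}$. Then $u\le\min\{1,4U_k\}$. Define
$$\zeta_t=\sqrt{P'(x_t'|z_t)/P(x_t'|z_t)}-1,\qquad Z=\prod_t(1+\zeta_t).$$
We have $\mathbb E_t\zeta_t=-f(z_t)/2$ and $\mathbb E_t\zeta_t^2\le f(z_t)$.

An occupancy measure is the law of the last pair of an epoch. So $\langle\mu_k-\mu^{\pi_k},r\rangle$ is at most the total variation distance between the laws of the epoch under $P$ and $P'$. This distance is $\mathbb E(1-Z^2)_+\le2\,\mathbb E(1-Z)_+$. We claim that
$$(1-Z)_+\le\Big|\sum_t\zeta_t\Big|+4\sum_t\zeta_t^2.$$
If some $\zeta_t<-1/2$, the right side exceeds $1$. Otherwise the claim follows from $1-Z\le-\log Z$ and $\log(1+\zeta)\ge\zeta-\zeta^2$.

Let $\sum'$ denote the sum over steps $t$ with $\sum_{t'\le t}f(z_{t'})\le1$. This condition is decided before $x'_t$ is drawn. Some step is left out with probability at most $u$, and $\mathbb E\sum'f(z_t)\le u$. By orthogonality of martingale differences, $\mathbb E|\sum'\zeta_t|\le\sqrt u+u/2$. Therefore
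$$\mathbb E(1-Z)_+\le u+\sqrt u+u/2+4u\le6.5\sqrt u\le13\sqrt{U_k}.\qquad∎$$

### A.2 Proof of Lemma 4.4

We need a matrix concentration inequality in which the normalizing matrix is itself adaptive.

**Lemma A.1.** Let $0\prec\Gamma_1\preceq\Gamma_2\preceq\cdots$ be predictable $d\times d$ matrices. Let $A_n,A'_n$ be adapted, with $0\preceq A_n,A'_n\preceq\Gamma_n/\beta^2$ and $\mathbb E[A_n|\mathcal F_{n-1}]\preceq\mathbb E[A'_n|\mathcal F_{n-1}]$. With probability at least $1-2dT^2e^{-\sigma^2/40}$, for all $n\le T$,
$$\sum_{m\le n}A_m\preceq\Big(1+\frac\rho2\Big)\sum_{m\le n}A'_m+\frac\rho2\Gamma_n.$$

*Proof.* Let $c=\rho\beta^2/20$ and $Z_n=c\big(A_n-(1+\rho/2)A'_n\big)$. A tilde denotes conjugation by $\Gamma_n^{-1/2}$. We have $\|\widetilde Z_n\|\le1$ and
$$\widetilde Z_n^2\preceq2c^2\big(\widetilde A_n^2+4(\widetilde A'_n)^2\big)\preceq\frac{2c^2}{\beta^2}\big(\widetilde A_n+4\widetilde A'_n\big).$$
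Conditionally on $\mathcal F_{n-1}$, it follows that
$$\mathbb Ee^{\widetilde Z_n}\preceq I+\mathbb E\widetilde Z_n+\mathbb E\widetilde Z_n^2\preceq I+\Big(-\frac{c\rho}2+\frac{10c^2}{\beta^2}\Big)\mathbb E\widetilde A'_n=I.$$

Let $Y_n=\Gamma_n^{-1/2}\big(\sum_{m\le n}Z_m\big)\Gamma_n^{-1/2}$, with $Y_0=0$ and $\Gamma_0=\Gamma_1$. Then $Y_n=C_nY_{n-1}C_n^\top+\widetilde Z_n$, where $C_n=\Gamma_n^{-1/2}\Gamma_{n-1}^{1/2}$ is a predictable contraction. The two parts of Lemma B.2 give
$$\mathbb E[\operatorname{tr}e^{Y_n}|\mathcal F_{n-1}]\le\operatorname{tr}e^{C_nY_{n-1}C_n^\top}\le\operatorname{tr}e^{Y_{n-1}}+d.$$
Hence $\mathbb E\operatorname{tr}e^{Y_n}\le2dT$ for $n\le T$. The conclusion fails at $n$ only if $\lambda_{\max}(Y_n)>c\rho/2=\sigma^2/40$. Markov's inequality and a union bound finish the proof. ∎

We now prove Lemma 4.4. For $k'\le k$ we have $q_{k'}\ge\|\psi\|_2/\sqrt{\operatorname{tr}\Lambda_k}$. By (3), $\operatorname{tr}F_{k'}(z)\le2dB\sqrt{\operatorname{tr}\Lambda_k}$. At most $T$ transitions precede round $k$, so
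$$\operatorname{tr}\Lambda_k\le d+2dBT\sqrt{\operatorname{tr}\Lambda_k}.$$
This gives the trace bound.

For (a), the public epoch of a round and the epoch assigned to $(i,s)$ have the same conditional law. Both satisfy $G_e\preceq\Lambda_k/\beta^2$, by the choice of $\alpha_t$. Apply Lemma A.1 over rounds, in both directions, with $\Gamma_k=\Lambda_k$. This yields $\Sigma_{i,s}\preceq(1+\rho)\Lambda_k$ and $(1-\rho/2)\Lambda_k\preceq(1+\rho/2)\Sigma_{i,s}$, which imply (a).

For (b), apply Lemma A.1 over time steps, with $\Gamma_t$ equal to the current $\Lambda_k$. At a step belonging to dataset $(i,s)$, take
$$A_t=\alpha_tg_tg_t^\top\,\mathbb I\{P\le q_k\},\qquad A'_t=\alpha_tF_k(z_t).$$
At other steps take both to be zero. The hypotheses hold because $\|g_t\|_{\Lambda_k^{-1}}\le1/\beta$, $\alpha_tw_k(z_t)\le1$, and $\mathbb E_tg_tg_t^\top\preceq F_k(z_t)$ when $P\le q_k$. If all earlier intervals are valid, combining the conclusion with (a) gives
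$$\sum_eW_e\preceq\big[3(1+\rho)+2(1+\rho/2)(1+\rho)+\rho\big]\Lambda_k\preceq6\Lambda_k.$$

We have used Lemma A.1 at most $6L^2$ times. Since $\sigma^2/40\ge8L$, the total failure probability is at most $12L^2dT^2e^{-8L}\le\delta/4$. ∎

### A.3 Proof of Theorem 5.1

We place several copies of a two-state instance, adapted from Zhou, He and Gu (2021), side by side and apply Assouad's method. Set
$$p=\min\{d-1,\lfloor\log_2(S/d)\rfloor\},\quad m=\Big\lfloor\frac{d-1}p\Big\rfloor,\quad T'=\max\{T,dpH\},\quad\Delta=\frac18\sqrt{\frac m{HT'}}.$$
Then $p\ge\kappa_S/4$, $mp\ge d/4$ and $p\Delta\le1/(8H)$.

The states are $x_1,\dots,x_m$, with reward $0$, and an absorbing state $x_+$ with reward $1$. The initial distribution is uniform on $x_1,\dots,x_m$. The action set is $\{\pm1\}^p$, so $|\mathcal X||\mathcal A|\le d2^p\le S$. Given signs $\omega\in\{\pm1\}^{m\times p}$, action $a$ moves from $x_i$ to $x_+$ with probability $1/H+\Delta\langle\omega_i,a\rangle$, and otherwise stays at $x_i$.

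This is a linear mixture MDP with $\theta=(1,\sqrt p\,\Delta\,\omega)$ and
$$\psi(x_i,a,x_+)=\Big(\frac1H,\frac{e_i\otimes a}{\sqrt p}\Big),\qquad\psi(x_i,a,x_i)=\Big(\gamma,-\frac{e_i\otimes a}{\sqrt p}\Big),\qquad\psi(x_+,a,x_+)=(1,0),$$
all padded with zeros to dimension $d$. We have $\|\theta\|_2^2\le1+m\le d$ and $\|\sum_{x'}\psi(z,x')V(x')\|_2\le\sqrt2H$. So Assumption 2.1 holds with $B=\sqrt d$.

If a policy leaves $x_i$ with probability $y$ at each step, its normalized value from $x_i$ is $\gamma y/(1-\gamma+\gamma y)$. For $y\le3/(2H)$, this function has derivative at least $2H/25$. Let $\bar a_i$ be the mean action of $\pi$ at $x_i$. For an optimal $\pi^*$,
$$\langle\mu^*-\mu^\pi,r\rangle\ge\frac{2H\Delta}{25m}\sum_{i,j}(1-\omega_{ij}\bar a_{ij}).\tag{10}$$

Let $\mathbb P_\omega$ be the law of the interaction, and let $\omega^{ij}$ be $\omega$ with entry $(i,j)$ flipped. Every exit probability satisfies $y(1-y)\ge1/(8H)$. So the chain rule gives
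$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^{ij}})\le32H\Delta^2\,\mathbb E_\omega[\text{number of visits to }x_i].$$
Averaged over $\omega,i,j$, this is at most $32H\Delta^2T/m\le1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance between such pairs is at most $1/2$.

Let $\pi$ be any stationary policy computed from the data. The expectation of $1-\omega_{ij}\bar a_{ij}$, averaged over the two instances $\omega$ and $\omega^{ij}$, is at least one minus their total variation distance. By (10), the expected suboptimality of $\pi$, averaged over $\omega$, is at least
$$\frac{Hp\Delta}{25}=\frac1{200}\sqrt{\frac{mp^2H}{T'}}\ge\frac1{400}\min\Big\{1,\sqrt{\frac{dpH}T}\Big\}\ge\frac1{800}\min\Big\{1,\sqrt{\frac{\kappa_SdH}T}\Big\}.$$
This proves the second claim. Applying it to each $\pi_t$ and summing over $t$ proves the first. ∎

## B Standard Results

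**Lemma B.1** (Bercu and Touati, 2008). Let $X_1,\dots,X_n$ be square-integrable martingale differences. Then
$$\mathbb E\exp\Big(\sum_tX_t-\frac12\sum_t\big(X_t^2+\mathbb E[X_t^2|\mathcal F_{t-1}]\big)\Big)\le1.$$

This follows by iterating the inequality $e^{x-x^2/2}\le1+x+x^2/2$, which holds for all real $x$.

**Lemma B.2.** Let $Y$ be a fixed symmetric $d\times d$ matrix.

(a) If $Z$ is a bounded random symmetric matrix with $\mathbb Ee^Z\preceq I$, then $\mathbb E\operatorname{tr}e^{Y+Z}\le\operatorname{tr}e^Y$.

(b) If $C$ is a $d\times d$ matrix with $\|C\|\le1$, then $\operatorname{tr}e^{CYC^\top}\le\operatorname{tr}e^Y+d$.

Part (a) follows from $\mathbb E\operatorname{tr}e^{Y+Z}\le\operatorname{tr}\exp(Y+\log\mathbb Ee^Z)$ (Tropp, 2012, Corollary 3.3). For part (b), Ostrowski's theorem (Horn and Johnson, 2013, Section 4.5) states that each ordered eigenvalue of $CYC^\top$ is the corresponding eigenvalue of $Y$ multiplied by some $c\in[0,1]$. The claim then follows from $e^{cy}\le e^y+1$.
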